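# Selfish Routing with Unrefunded Taxes: Random Discounts Reduce the Bicriteria Factor from 2 to e/(e−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Roughgarden and Tardos proved that selfish routing costs no more than an optimal routing of twice the traffic, and that with affine latencies it costs at most 4/3 times the optimum. If users are identical and taxes count toward their cost, no edge taxes improve either worst-case bound. We show that both bounds improve when users differ in their sensitivity to taxes, including when the difference is created by a random discount. Throughout, sensitivities and discounts are independent of a user's source and sink, and nothing is refunded.

- Suppose each latency function $\ell$ is continuously differentiable and $x\ell(x)$ is convex. In every multicommodity network, randomly discounted marginal cost taxes give a cost, taxes included, of at most the optimal latency for $\mathrm e/(\mathrm e-1)$ times the traffic. No lottery over nonnegative edge taxes guarantees a smaller factor, even if it is tailored to the network.
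- For the same latency functions, and for polynomials of each degree with nonnegative coefficients, we find the exact guarantee of local tax rules for every distribution of sensitivities. A local rule sees only the latency function and load of one edge, and leaves constant-latency edges untaxed. Suitable discounts lower the price of anarchy from 4/3 to at most 1.241 for affine latencies. For degree $d$ they lower it to $(1+o(1))d/(2\ln d)$, which is asymptotically optimal among all lotteries.
- In single-commodity networks, for every distribution of sensitivities bounded away from zero, we find the exact bicriteria guarantee of the best edge taxes, and the price of anarchy for degree $d$ up to a factor $1+o(1)$. For uniformly distributed values of time it is $(1+o(1))\ln d$.

## 1 Introduction

**Selfish Routing and the Cost of Taxes.** In a selfish routing network, the delay on an edge grows with its load, and each of a continuum of users takes a cheapest path. Roughgarden and Tardos [17] bounded the resulting inefficiency in two ways. With affine latencies, the total latency at equilibrium is at most 4/3 times the minimum. With arbitrary latencies, it is at most the minimum total latency for twice the traffic. The second statement is known as the *bicriteria bound*.

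Edge taxes can induce a minimum-latency routing, both for identical users [1] and, as Cole, Dodis, and Roughgarden showed, for users who value time and money differently [5]. But the users pay the taxes. When identical users are charged for both time and money, a two-link example shows that taxes improve neither bound (Example 2.3).

Section 5 of [5] points to a way around this. For certain *cheap* populations, a minimum-latency routing of a single commodity can be induced at a total cost within a constant factor of its latency. Cheap populations are extreme: their average sensitivity to money is infinite. This leaves the general question open. How much can unrefunded taxes help an ordinary population in an arbitrary network?

The question also matters for identical users. If each user $a$ draws a number $\alpha(a)$ before choosing a route and pays $\alpha(a)$ times the posted taxes, then the users behave exactly like a heterogeneous population, and the designer chooses the distribution.

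**Our Results.** Let $C$ be the total equilibrium cost, including the disutility of taxes. Let $\mathrm{OPT}(B)$ be the minimum total latency for $B$ times the traffic. We assume that all commodities have the same distribution of sensitivities.

- The general form of the bicriteria bound is $C\le \mathrm{OPT}(1+\theta)/\theta$ for $\theta>0$. For continuously differentiable latencies with $x\ell(x)$ convex, we prove that randomly discounted marginal cost taxes achieve
$$C\le \frac1\theta\,\mathrm{OPT}\!\left(\frac{\theta}{1-\mathrm e^{-\theta}}\right).$$
The scheme needs no knowledge of the graph or the demands. For every $\theta$, no tax lottery guarantees a smaller traffic factor. For arbitrary continuous nondecreasing latencies, network-dependent taxes come arbitrarily close to the same bound (Theorem 3.2).

- For every population, we give a formula for the best guarantee of local tax rules, for the latencies above and for polynomials of each degree. Networks with three vertices are the worst case (Theorem 4.3). Local rules improve the classical bicriteria bound exactly when the sensitivities are nonconstant and have finite mean. With well-chosen discounts they give the bounds 1.241 and $(1+o(1))d/(2\ln d)$ on the price of anarchy $C/\mathrm{OPT}(1)$.

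- For one commodity and sensitivities bounded away from zero, we determine what unrestricted edge taxes can guarantee against $\mathrm{OPT}(1+\varepsilon)$ (Theorem 5.1). One formula contains both the classical bicriteria bound and the cheapness parameter of [5]. We also determine the asymptotic price of anarchy for polynomial latencies (Theorem 5.3). It can be exponentially smaller than $d/\ln d$ even for populations that are not cheap.

The first two results come from a connection with ski rental. A user's sensitivity plays the role of the day on which a skier stops renting and buys. A homogeneous population is a deterministic strategy, with best competitive ratio 2. A heterogeneous population is a randomized strategy, with best ratio $\mathrm e/(\mathrm e-1)$.

**Related Work.** The existence theorem of [5] was extended to many commodities in [9, 11, 20]. For identical users, the sum of latency and taxes was studied by Cole, Dodis, and Roughgarden [6], who proved limits on the benefit of taxes and hardness of approximation, and by Karakostas and Kolliopoulos [12], who bounded the cost of latency-optimal taxes. Christodoulou, Mehlhorn, and Pyrga [4] beat 4/3 on parallel links by increasing the latency functions; see also [19]. Their functions are discontinuous and depend on the network. Our taxes for affine latencies are continuous and work in all networks, but they use randomization.

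Daganzo [8] proposed charging a toll to only part of the population on each day at a single bottleneck, so the idea of a tax lottery is not new. Chen and Kempe [3] and Brown and Marden [2] study heterogeneous responses to marginal cost terms, with latency alone as the objective.

Several of our tools are borrowed. The edge-by-edge comparisons follow [7, 15, 17]; see [16] for a survey of the bicriteria bound. The optimal ski rental distribution is due to Karlin, Manasse, McGeoch, and Owicki [13], and splitting a concave function into two-slope instances is used for multislope ski rental in [14]. Our lower bound uses an exponential demand curve. Its role in making consumer surplus depend only on quantity is familiar from the work of Hartline and Roughgarden on money burning [10].

**Organization.** Section 2 defines the model. Section 3 proves the $\mathrm e/(\mathrm e-1)$ theorem. Section 4 treats arbitrary populations, and Section 5 treats single-commodity networks. The longer proofs for the last two sections are in the appendices.

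## 2 Preliminaries

**Networks and Flows.** An instance consists of a finite directed graph $G=(V,E)$, finitely many commodities, and latency functions. Commodity $i$ has a source $s_i$, a sink $t_i$, a rate $r_i>0$, and a nonempty set $\mathcal P_i$ of all simple $s_i$-$t_i$ paths. Its agents are the pairs $(i,a)$ with $a\in[0,1]$, under the measure $r_i\,da$. A flow $f$ measurably assigns a path to each agent, and $f_e$ is the mass of agents using edge $e$. For edge vectors we write $u_P=\sum_{e\in P}u_e$ and $u\cdot f=\sum_e u_ef_e$.

Each latency function $\ell_e:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. The total latency is $L(f)=\sum_e\ell_e(f_e)f_e$. For $B\ge1$, $\mathrm{OPT}(B)$ is its minimum when the rates are $Br_i$.

A latency function is *standard* if it is continuously differentiable and $x\ell(x)$ is convex. In that case
$$g\ell(g)\ \ge\ x\ell(x)+\big(\ell(x)+x\ell'(x)\big)(g-x)\qquad\text{for all }x,g\ge0. \tag{1}$$
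For $d\ge1$, let $\mathcal L_d$ consist of the standard functions with $\ell(yx)\ge y^d\ell(x)$ for all $y\in[0,1]$. Let $\mathcal L_\infty$ consist of all standard functions. Polynomials always have nonnegative coefficients in this paper, so those of degree at most $d$ lie in $\mathcal L_d$.

**Taxes and Nash Equilibria.** As in [5], a *distribution function* is a nondecreasing map $\alpha:[0,1]\to[0,\infty]$ that is finite on $[0,1)$. We also regard $\alpha$ as a random variable. Under edge taxes $\tau\ge0$, agent $(i,a)$ evaluates edge $e$ at $\ell_e(f_e)+\alpha(a)\tau_e$.

For lower bounds we allow a stronger instrument. A *tax lottery* is any measurable map $T:[0,1)\to\mathbb R_{\ge0}^E$, under which agent $(i,a)$ evaluates $e$ at $\ell_e(f_e)+T_e(a)$. Ordinary taxes are the case $T(a)=\alpha(a)\tau$.

**Definition 2.1** A flow is a *Nash flow* if almost every agent uses a path of minimum evaluation. Its *cost* $C$ is the integral, over all agents, of their evaluations of their own paths.

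We also allow $\tau_e$ to be a continuous function of $f_e$. Nash flows exist in all these cases by Schmeidler's theorem [18, Thm 2]: a nonatomic game with finitely many actions has a pure equilibrium if payoffs are measurable in the agent and depend continuously on the aggregate play.

**Proposition 2.2** *For a fixed tax lottery, all Nash flows have the same edge latencies and the same cost.*

*Proof.* Let $f,f'$ be Nash flows. For each agent, add the two inequalities stating that it prefers its own path in each flow to its path in the other. The taxes cancel. Integrating gives $\sum_e(\ell_e(f_e)-\ell_e(f'_e))(f_e-f'_e)\le0$. Every term is nonnegative, so the latencies agree, and they determine each agent's minimum evaluation. ∎

Thus flow-dependent taxes can be frozen at their equilibrium values without changing the cost.

**Example 2.3** One unit of traffic with $\alpha\equiv1$ chooses between two links with latencies $x^d$ and $1$. Under any taxes, either the second link is used or the first is full, so $C\ge1$. For $d=1$ we have $\mathrm{OPT}(1)=3/4$. As $d\to\infty$, we have $\mathrm{OPT}(1)\sim(\ln d)/d$ and $\mathrm{OPT}(B)\to B-1$. So for identical users, edge taxes improve none of the bounds $4/3$, $(1+o(1))d/\ln d$, and $\mathrm{OPT}(1+\theta)/\theta$ from [15, 17].

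## 3 The Factor e/(e−1)

### 3.1 A Ski Rental Lemma

For a positive random variable $\omega$, write
$$A(b)=\mathbb E\min\{\omega,b\},\qquad F(b)=\Pr[\omega\le b].$$
A skier who rents at unit rate and buys for $\lambda$ at time $\omega$ pays $A(b)+\lambda F(b)$ in expectation over a season of length $b$. The next lemma turns a bound on this quantity into a bound for networks.

**Lemma 3.1** *Suppose that in a Nash flow $f$, agent $(i,a)$ evaluates edge $e$ at $u_e+\omega(a)p_e$, where $u,p\ge0$ and $\omega>0$ almost surely. Suppose $\lambda,\sigma>0$ and $\mu\ge1$ satisfy*
$$A(b)+\lambda F(b)\le\mu\min\{\sigma,b\}\qquad\text{for all }b>0. \tag{2}$$
*Then every flow $g$ for $B$ times the traffic satisfies*
$$C+\lambda\,p\cdot f\ \le\ \frac{\mu}{B}\,(u+\sigma p)\cdot g .$$

*Proof.* For $y\ge0$, let $\Psi_i(y)=\min_{P\in\mathcal P_i}(u_P+yp_P)$ and $\Psi=\sum_ir_i\Psi_i$. The function $\Psi$ is nonnegative, nondecreasing, concave, and piecewise linear. It is therefore a finite sum
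$$\Psi(y)=\Psi(0)+\sum_j w_j\min\{y,b_j\},\qquad w_j\ge0,\quad b_j\in(0,\infty].$$
Since agents use cheapest paths,
$$C=\mathbb E\,\Psi(\omega)=\Psi(0)+\sum_jw_jA(b_j).$$

Suppose agent $(i,a)$ uses path $P$, and put $y=\omega(a)>0$. The line $y'\mapsto u_P+y'p_P$ lies above $\Psi_i$ and touches it at $y$. Hence $p_P$ is at most the left derivative of $\Psi_i$ at $y$. The left derivative of $\Psi$ at $y$ is $\sum_jw_j\mathbf 1[y\le b_j]$, so integrating over the agents gives
$$p\cdot f\le\sum_jw_jF(b_j).$$

Inequality (2) extends to $b=\infty$ by monotone convergence. Applying it to each $b_j$, and using $\mu\ge1$ for the constant term, yields $C+\lambda\,p\cdot f\le\mu\Psi(\sigma)$. Finally, $g$ sends $Br_i$ units along paths whose $(u+\sigma p)$-length is at least $\Psi_i(\sigma)$. Thus $B\Psi(\sigma)\le(u+\sigma p)\cdot g$. ∎

### 3.2 Randomly Discounted Marginal Cost Taxes

For $\theta>0$, define
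$$B_\theta=\frac{\theta}{1-\mathrm e^{-\theta}},\qquad \alpha_\theta(a)=\frac1\theta\ln\big(1+(\mathrm e^\theta-1)a\big).$$
The values of $\alpha_\theta$ lie in $[0,1]$, and $B_1=\mathrm e/(\mathrm e-1)$.

**Theorem 3.2** *Let $\theta>0$.*

*(a) In every instance with standard latency functions, every Nash flow for the distribution function $\alpha_\theta$ and the marginal cost taxes $\tau_e(x)=x\ell_e'(x)$ satisfies $C\le\mathrm{OPT}(B_\theta)/\theta$.*

*(b) In every instance and for every $\delta>0$, there are edge taxes under which $\alpha_\theta$ gives $C\le\mathrm{OPT}(B_\theta)/\theta+\delta$.*

*(c) If $1\le B<B_\theta$, there is an instance with two sources and polynomial latency functions in which every tax lottery gives $C>\mathrm{OPT}(B)/\theta$.*

*Proof of (a) and (b).* For $\omega=\alpha_\theta$ and $b\le1$ we have $F(b)=(\mathrm e^{\theta b}-1)/(\mathrm e^\theta-1)$ and $A'(b)=1-F(b)$. So $A+F/\theta$ starts at zero, has derivative $\mathrm e^\theta/(\mathrm e^\theta-1)=B_\theta/\theta$ on $(0,1)$, and is constant afterwards. Thus (2) holds with $\lambda=1/\theta$, $\sigma=1$, and $\mu=B_\theta/\theta$.

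Let $g$ attain $\mathrm{OPT}(B_\theta)$. Apply Lemma 3.1 with $u_e=\ell_e(f_e)$ and $p_e=\tau_e(f_e)$. For any tax functions, it gives
$$\theta C\le\sum_e\big[\ell_e(f_e)g_e+\tau_e(f_e)(g_e-f_e)\big]. \tag{3}$$
For marginal cost taxes, (1) says that each summand is at most $g_e\ell_e(g_e)$. This proves (a).

For (b), take $\tau_e(x)=K(x-g_e)^+$. If $f_e\le g_e$, the summand in (3) is at most $g_e\ell_e(g_e)$. Otherwise it exceeds this quantity by
$$g_e\big(\ell_e(f_e)-\ell_e(g_e)\big)-K(f_e-g_e)^2.$$
Since $\ell_e$ is continuous and $f_e\le\sum_ir_i$, the excess is at most $\theta\delta/|E|$ once $K$ is large. ∎

**Remark 3.3** As in [17], part (a) can be restated in terms of faster links. Let $B=\mathrm e/(\mathrm e-1)$ and replace each $\ell_e(x)$ by $\ell_e(x/B)/B$. The cost of the taxed equilibrium is then at most the optimal latency of the original network for the original traffic.

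### 3.3 A Matching Lower Bound

We construct a network with one congestible edge and an approximately exponential demand curve for that edge. Heavy local traffic makes it too costly to tax the other edges on the routes through it.

**Lemma 3.4** *Let $M>1$, $B\ge1$, $q\in(0,1]$, $\delta>0$, and let $d\ge1$ be an integer. There is an instance with two sources and polynomial latencies of degree at most $d$ in which every tax lottery gives $C\ge M-1$, while*
$$\mathrm{OPT}(B)\le q^{d+1}\ln M+BM-q-q\ln(BM/q)+\delta .$$

*Proof.* Put $Q(y)=M\mathrm e^{-y}$ and $Y=\ln(BM/q)$. Let $h=Y/J$ for a large integer $J$. The vertices are $s,v,t_1,\dots,t_J$, and the edges are:

- a *road* $(s,v)$ with latency $x^d\ln M$;
- a *connector* $(v,t_j)$ with latency $0$, for each $j$;
- a *bypass* $(s,t_j)$ with latency $(j+1)h$, for each $j$.

The rate from $s$ to $v$ is $Q(Y)$. The rate from $s$ to $t_j$ is $Q((j-1)h)-Q(jh)$. The rate from $v$ to each $t_j$ is $M/h$. We think of the traffic leaving $s$ as spread over $b\in(0,\infty)$ with density $Q(b)$. The interval $((j-1)h,jh]$ travels to $t_j$, and $(Y,\infty)$ travels to $v$.

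To route $B$ times the traffic, send all $s$-$t_j$ traffic on the bypasses. The road then carries $BQ(Y)=q$, and the total latency is at most
$$q^{d+1}\ln M+B\int_0^Y(b+2h)Q(b)\,db\ \le\ q^{d+1}\ln M+BM-q(1+Y)+2hBM.$$
This gives the upper bound when $h$ is small.

Now fix a tax lottery and a Nash flow. For a label $a$, let $y(a)$ be its evaluation of the road. Let $K(a)$ be the sum of the costs of the agents $(i,a)$, weighted by the rates $r_i$. Let $X(a)$ be the total rate of the commodities $i$ for which $(i,a)$ uses the road. Then $C=\int K$, and the load on the road is $x=\int X$.

Traffic at position $b$ has cost at least $\min\{y(a),b\}$, so
$$K(a)\ge\int_0^\infty\min\{y(a),b\}\,Q(b)\,db=M-Q(y(a)). \tag{4}$$
If $x>1$, then $y(a)\ge\ln M$ for all $a$, and (4) gives $C\ge M-1$.

If $x\le1$, it suffices to show that $K(a)+X(a)\ge M$ for almost every $a$. If label $a$ faces a tax above $h$ on some connector, the traffic starting at $v$ already gives $K(a)\ge M$. Otherwise, the $s$-$t_j$ agent with label $a$ strictly prefers the road whenever $y(a)<jh$. All traffic at positions $b>y(a)$ then uses the road, so $X(a)\ge Q(y(a))$. Adding (4) finishes the proof. ∎

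*Proof of Theorem 3.2(c).* Take $M=\mathrm e^\theta/B$. Since $B<B_\theta$, we have $M>(\mathrm e^\theta-1)/\theta>1$, and so $\theta(M-1)>\mathrm e^\theta-1-\theta$. Take $q=1-d^{-1/2}$. As $d\to\infty$ and $\delta\to0$, the bound on $\mathrm{OPT}(B)$ in Lemma 3.4 tends to $\mathrm e^\theta-1-\theta$. ∎

## 4 Local Taxes for Arbitrary Populations

### 4.1 The Exact Guarantee

We now fix an arbitrary $\alpha$ and ask for the best rule that, like marginal cost pricing, looks at one edge at a time.

**Definition 4.1** A *local rule* assigns to each latency function $\ell$ a continuous tax function $\tau_\ell(x)\ge0$, with $\tau_\ell\equiv0$ when $\ell$ is constant. Its *$(d,B)$-guarantee* for $\alpha$ is the infimum of the $\rho$ such that $C\le\rho\cdot\mathrm{OPT}(B)$ for every Nash flow of every instance with latencies in $\mathcal L_d$. The rule may depend on $\alpha$, $d$, and $B$.

Our rules are scaled marginal cost taxes, capped at a multiple of the latency. Fix $\sigma>0$. Set $p_\ell\equiv0$ if $\ell$ is constant. Otherwise set
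$$p_\ell(x)=\begin{cases}\min\{\ell(x),\ x\ell'(x)/(\sigma-1)\}&\text{if }\sigma>1,\\ \ell(x)&\text{if }\sigma\le1.\end{cases}$$
Also define
$$\varphi_d(\sigma)=\max_{y\ge0}\,(\sigma y-y^{d+1})=d\Big(\frac{\sigma}{d+1}\Big)^{1+1/d},\qquad \varphi_\infty(\sigma)=\sigma .$$
In both cases $\varphi_d(\sigma)\ge\sigma-1$.

**Lemma 4.2** *Let $1\le d\le\infty$ and $\varphi=\varphi_d(\sigma)$.*

*(a) For $\ell\in\mathcal L_d$ and $x,g\ge0$,*
$$\big(\ell(x)+(\sigma-1)p_\ell(x)\big)g-\varphi\,p_\ell(x)\,x\le g\ell(g).$$

*(b) Let $\kappa\ge0$ and $\omega=1+\kappa\alpha$. If $A(b)+\rho\varphi F(b)\le\rho B\min\{\sigma,b\}$ for all $b>0$, then the rule $\tau_\ell=\kappa p_\ell$ has $(d,B)$-guarantee at most $\rho$.*

*Proof.* (a) Write $\ell=\ell(x)$ and $p=p_\ell(x)$. We always have $(\sigma-1)p\le x\ell'(x)$. If equality holds, or if $g\ge x$, then (1) gives
$$g\ell(g)\ge x\ell+\big(\ell+(\sigma-1)p\big)(g-x)=\big(\ell+(\sigma-1)p\big)g-(\sigma-1)px,$$
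and we use $\varphi\ge\sigma-1$. In the remaining case, $p=\ell$ and $g=yx$ with $y<1$. The left side of the claim is then $x\ell\cdot(\sigma y-\varphi)$. This is at most $y^{d+1}x\ell\le g\ell(g)$ for finite $d$, and at most zero for $d=\infty$.

(b) Put $p_e=p_{\ell_e}(f_e)$ and $u_e=\ell_e(f_e)-p_e\ge0$. Agents evaluate $e$ at $u_e+\omega p_e$. Taking $b$ small in the hypothesis shows that $\rho B\ge1$. Let $g$ attain $\mathrm{OPT}(B)$. Lemma 3.1 and part (a) give
$$C\le\rho\big[(u+\sigma p)\cdot g-\varphi\,p\cdot f\big]\le\rho L(g).\qquad∎$$

This analysis is tight. For a random variable $\omega\ge1$ with finite mean, define
$$\Lambda_{d,B}(\omega)=\sup_{b>0,\ 0<q<B}\ \frac{(B-q)A(b)+qF(b)\,\mathbb E\omega}{B\big[(B-q)b+F(b)\,q^{d+1}\big]} \tag{5}$$
for finite $d$. For $B>1$, define
$$\Lambda_{\infty,B}(\omega)=\sup_{b>0}\ \frac{(B-1)A(b)+F(b)\,\mathbb E\omega}{B(B-1)\,b}. \tag{6}$$
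Set both to $\infty$ if $\mathbb E\omega=\infty$.

**Theorem 4.3** *Let $\alpha$ be any distribution function. Let $1\le d<\infty$ and $B\ge1$, or let $d=\infty$ and $B>1$. The infimum of the $(d,B)$-guarantees of local rules is*
$$\inf_{\kappa\ge0}\Lambda_{d,B}(1+\kappa\alpha).$$
*It is approached by rules of the form $\kappa p_\ell$. The lower bound already holds on three-vertex networks with monomial and constant latencies.*

The proof is in Appendix A, as are the proofs of the next two corollaries.

### 4.2 Consequences

Without taxes, the $(\infty,B)$-guarantee is $1/(B-1)$. Any amount of diversity improves it, provided the mean sensitivity is finite.

**Corollary 4.4** *Let $B>1$. Some local rule has $(\infty,B)$-guarantee below $1/(B-1)$ if and only if $\alpha$ has finite mean and is not almost surely constant.*

If the designer can choose $\alpha$, the price of anarchy also falls.

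**Corollary 4.5**

*(a) There are a bounded distribution function and a local rule under which every Nash flow of every instance with affine latencies has $C\le1.241\cdot\mathrm{OPT}(1)$.*

*(b) For polynomial latencies of degree at most $d$, the same holds with the factor $(1+o(1))\,d/(2\ln d)$ as $d\to\infty$. There are instances of degree $d$ in which every tax lottery gives $C\ge(1-o(1))\frac{d}{2\ln d}\mathrm{OPT}(1)$.*

**Remark 4.6** In the scheme of part (a), about 46% of the users pay nothing. No user pays more on an edge than its marginal cost tax, or more than 0.3 times its latency. We do not claim that 1.241 is optimal among lotteries that depend on the whole network.

## 5 Single-Commodity Networks

With one commodity, network-dependent taxes can do much better than the bounds above. In this section the rate is 1 and, as in [5], $\alpha(0)>0$. For $\varepsilon\ge0$, define
$$\rho_\varepsilon(\alpha)=\sup_{b>0}\ \frac{\mathbb E\min\{1,\alpha/b\}}{\Pr[\alpha>b]+\varepsilon}.$$
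The proofs for this section are in Appendix B.

**Theorem 5.1** *Let $\alpha(0)>0$ and $\varepsilon\ge0$. If $\rho_\varepsilon(\alpha)$ is finite, then every single-commodity instance has edge taxes with*
$$C\le\rho_\varepsilon(\alpha)\cdot\mathrm{OPT}(1+\varepsilon).$$
*No factor smaller than $\rho_\varepsilon(\alpha)$ can be guaranteed, even on two parallel links.*

For constant $\alpha$ we have $\rho_\varepsilon=1/\varepsilon$, which is the classical bicriteria bound. For $\varepsilon=0$, the inequality $\rho_0\le\rho$ is the condition for $\rho$-cheapness in [5, Thm 5.4], written in terms of thresholds rather than quantiles.

The proof uses the following lemma, which extends the tax-free path argument of [5].

**Lemma 5.2** *Let $\alpha(0)>0$ and $\rho_\varepsilon(\alpha)<\infty$. Let $f$ be a unit $s$-$t$ flow with acyclic support. Suppose that every $s$-$t$ path in the support has latency in $[m,M]$ under $f$. Then some edge taxes have a Nash flow with the same edge loads as $f$ and with*
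$$C\le m+\rho_\varepsilon(\alpha)\big[L(f)-m+\varepsilon(M-m)\big].$$

We next consider polynomial latencies with no extra traffic. Let $W_d(\alpha)$ be the supremum of $\inf_\tau C/\mathrm{OPT}(1)$ over single-commodity instances with polynomial latencies of degree at most $d$ and $\mathrm{OPT}(1)>0$.

**Theorem 5.3** *Fix $\alpha$ with $\alpha(0)>0$. The equation $R=\rho_{(\ln R)/d}(\alpha)$ has a unique solution $R_d>1$, and $W_d(\alpha)=(1+o(1))R_d$ as $d\to\infty$.*

**Example 5.4** Let the value of time $1/\alpha$ be uniform on $(0,1]$. This population is not cheap. Substituting $b=1/u$ gives
$$\rho_\varepsilon=\sup_{0<u\le1}\frac{u+u\ln(1/u)}{u+\varepsilon}.$$
The maximum of $u(1-\rho+\ln(1/u))$ is $\mathrm e^{-\rho}$, so $\rho_\varepsilon$ solves $\rho\,\mathrm e^\rho=1/\varepsilon$. The classical factor $1/\varepsilon$ therefore falls to about $\ln(1/\varepsilon)$ for small $\varepsilon$, and suitable taxes give $C\le\mathrm{OPT}(1+1/\mathrm e)$. Theorem 5.3 gives $W_d\sim\ln d$, against $d/\ln d$ for identical users.

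**Remark 5.5** If $\rho_0(\alpha)<\infty$, then $\mathbb E\min\{\alpha,b\}\le\rho_0\,b\Pr[\alpha>b]$ for all $b$, which forces $\mathbb E\alpha=\infty$. By Corollary 4.4, local rules cannot improve the general bicriteria bound for any cheap population.

## A Proofs from Section 4

*Proof of Theorem 4.3.* **Upper bound.** Fix $\kappa$ such that $\omega=1+\kappa\alpha$ has finite mean, and let $\rho>\Lambda_{d,B}(\omega)$.

Suppose $d$ is finite. Letting $q\to B$ in (5), at some $b$ with $F(b)>0$, shows that $\mathbb E\omega<\rho B^{d+1}$. The function $B(d+1)q^d-dq^{d+1}$ runs from $0$ to $B^{d+1}$ as $q$ runs from $0$ to $B$. Choose $q\in(0,B)$ at which it equals $\mathbb E\omega/\rho$. Set $\sigma=(d+1)q^d$ and $\varphi=\varphi_d(\sigma)=dq^{d+1}$. Note that $q^{d+1}=\sigma q-\varphi$.

If $d=\infty$, set $q=1$ and $\sigma=\varphi=\mathbb E\omega/(\rho(B-1))$, so that $\sigma q-\varphi=0$.

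In both cases $\mathbb E\omega=\rho(B\sigma-\varphi)$. Hence (5) or (6) gives, for all $b$,
$$(B-q)A(b)+qF(b)\,\rho(B\sigma-\varphi)\le\rho B\big[(B-q)b+F(b)(\sigma q-\varphi)\big].$$
The terms containing $\sigma$ cancel. Dividing by $B-q$ leaves $A(b)+\rho\varphi F(b)\le\rho Bb$. We also have $A(b)+\rho\varphi F(b)\le\mathbb E\omega+\rho\varphi=\rho B\sigma$. Lemma 4.2(b) now gives a rule with guarantee at most $\rho$.

**Lower bound, finite $d$.** Given a local rule, let $\kappa$ be its tax for the latency function $x^d$ at load 1, and put $\omega=1+\kappa\alpha$. Fix $b$ and $q$. If $F(b)=0$, the fraction in (5) is $1/B$, which a single constant-latency edge attains.

Otherwise, take edges $(s,v)$, $(v,t)$, and $(s,t)$ with latencies $x^d$, $0$, and $b$. Send rate $q/B$ from $s$ to $v$, and rate $(B-q)/(BF(b))$ from $s$ to $t$. Route the $s$-$t$ agents with $\omega\le b$ through $v$, and the others directly. The load on $(s,v)$ is 1, so agents evaluate this edge at $\omega$, and the flow is a Nash flow. It has
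$$C=\frac qB\,\mathbb E\omega+\frac{B-q}{BF(b)}\,A(b).$$
Sending all $s$-$t$ traffic directly shows that $\mathrm{OPT}(B)\le q^{d+1}+(B-q)b/F(b)$. The quotient of these two expressions is the fraction in (5). It is infinite if $\mathbb E\omega=\infty$.

**Lower bound, $d=\infty$.** For integers $k\ge2$, put $q_k=1-k^{-1/2}$. If $F(b)>0$, then $b\ge1$. So, with $d=k$ and $q=q_k$, the denominator in (5) is at most $Bb(B-q_k+q_k^{k+1})$. The numerator is at least $q_k$ times the numerator in (6). If $F(b)=0$, both fractions equal $1/B$. Hence, for every $\omega\ge1$,
$$\Lambda_{k,B}(\omega)\ge\frac{q_k(B-1)}{B-q_k+q_k^{k+1}}\ \Lambda_{\infty,B}(\omega).$$
The factor is independent of $\omega$ and tends to 1. Since $\mathcal L_k\subseteq\mathcal L_\infty$, the claim follows from the finite case. ∎

*Proof of Corollary 4.4.* If $\omega$ is constant, then (6) equals $1/(B-1)$. If $\alpha$ is constant or has infinite mean, then every $1+\kappa\alpha$ is constant or has infinite mean. By Theorem 4.3, no local rule does better than $1/(B-1)$.

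Otherwise, choose $c>\mathbb E\alpha$ with $\gamma=\Pr[\alpha>c]>0$. Choose $\kappa>0$ so small that $\omega=1+\kappa\alpha$ satisfies $(1-\gamma)\mathbb E\omega<1$. Then $B-1$ times the fraction in (6) is at most

- $(B-1)/B$, if $b<1$;
- $(B-1+(1-\gamma)\mathbb E\omega)/B$, if $1\le b<1+\kappa c$;
- $\mathbb E\omega/(1+\kappa c)$, if $b\ge1+\kappa c$.

All three numbers are below 1, so $\Lambda_{\infty,B}(\omega)<1/(B-1)$. ∎

*Proof of Corollary 4.5.* Let $\rho,\sigma>1$, $\varphi=\varphi_d(\sigma)$, and $\lambda=\rho\varphi$. Suppose that $\rho-1\le\lambda$ and
$$\Big(1+\frac1\lambda\Big)\mathrm e^{(\sigma-1)/\lambda}\ge\frac{\rho}{\rho-1}. \tag{7}$$
Define $\omega\ge1$ by
$$F(b)=(\rho-1)\Big[\Big(1+\frac1\lambda\Big)\mathrm e^{(b-1)/\lambda}-1\Big]\qquad(1\le b\le b^*),$$
where $b^*$ is the point at which this expression reaches 1. Our assumptions give $1\le b^*\le\sigma$.

On $[1,b^*]$ we have $A(b)+\lambda F(b)=\rho b$. Indeed, this holds at $b=1$, and the left side has derivative $1-F+\lambda F'=\rho$. The left side equals $b$ for $b<1$ and is constant for $b\ge b^*$. Lemma 4.2(b), with $\alpha=\omega-1$ and $\kappa=B=1$, therefore gives $C\le\rho\cdot\mathrm{OPT}(1)$.

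For (a), take $d=1$, $\sigma=1.3$, and $\rho=1.241$. Then $\lambda=0.5243225$. The left side of (7) exceeds $5.151$, and the right side is below $5.150$.

For the upper bound in (b), take $\sigma=\ln d$. Then $\eta=1-\varphi/\sigma\sim(\ln d)/d$, and $\varphi\to\infty$. In particular, $\rho-1\le\lambda$ for large $d$. The logarithm of the left side of (7) is at least
$$\frac\sigma\lambda-\frac1{2\lambda^2}\ \ge\ \frac{1+\eta}\rho-\frac1{2\rho^2\varphi^2}.$$
The logarithm of the right side is at most $\frac1\rho+\frac1{2\rho(\rho-1)}$. So (7) holds for $\rho=1+(1+\varphi^{-2})/(2\eta)\sim d/(2\ln d)$.

For the lower bound, put $\xi=(\ln d)/d$. Apply Lemma 3.4 with $B=1$, $M=\mathrm e^{\xi}$, $q=\mathrm e^{-\xi}$, and $\delta=\xi^3$. Every lottery gives $C\ge\xi$, while
$$\mathrm{OPT}(1)\le\xi/d+\mathrm e^{\xi}-\mathrm e^{-\xi}(1+2\xi)+\xi^3=(2+o(1))\,\xi^2.\qquad∎$$

## B Proofs from Section 5

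We use [5, Thm 3.7]: in a single-commodity instance with $\alpha(0)>0$, there are nonnegative edge taxes with a Nash flow whose edge loads are those of a minimum-latency flow. We abbreviate $\rho_\varepsilon(\alpha)$ to $\rho_\varepsilon$.

*Proof of Lemma 5.2.* Let $H$ be the support of $f$. On $H$, use the auxiliary latencies $\ell_e(f_e)+K(x-f_e)^+$. We claim that $f$ is their unique minimum-latency unit flow when $K$ is large.

Number the $n$ vertices of $H$ topologically by $\pi$. Any other unit flow $f'$ in $H$ satisfies $\sum_{e=(v,w)}(\pi(w)-\pi(v))(f'_e-f_e)=0$. Hence $\sum_e(f_e-f'_e)^+\le n\sum_e(f'_e-f_e)^+$. The auxiliary total latency of $f'$ thus exceeds that of $f$ by at least
$$\Big(K\min_{e\in H}f_e-n\max_{e\in H}\ell_e(f_e)\Big)\sum_e(f'_e-f_e)^+,$$
which proves the claim.

The cited theorem now gives taxes $\tau$ on $H$ and a Nash flow with loads $f$. This is also a Nash flow in $H$ for the original latencies, since they agree with the auxiliary ones at $f$. Let $\Delta(v)$ be the least total tax on an $s$-$v$ path in $H$. Replace each $\tau_{(v,w)}$ by $\tau_{(v,w)}+\Delta(v)-\Delta(w)\ge0$. The taxes on all $s$-$t$ paths fall by the same amount, so the flow remains at equilibrium, and some path becomes tax-free.

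The function $D(y)=\min_{P\subseteq H}(\ell_P(f)+y\tau_P)$, with $P$ ranging over $s$-$t$ paths, now takes values in $[m,M]$. A tax of $M/\alpha(0)$ on every edge outside $H$ makes the flow a Nash flow in $G$.

Since $D$ is bounded, we can write $D(y)=D(0)+\sum_jw_j\min\{y,b_j\}$ with $w_j\ge0$ and finite $b_j>0$. Then
$$C=D(0)+\sum_jw_jb_j\,\mathbb E\min\{1,\alpha/b_j\},\qquad M\ge D(0)+\sum_jw_jb_j .$$
As in Lemma 3.1, an agent of sensitivity $y$ pays a tax of at most $\sum_jw_j\mathbf 1[y\le b_j]$. Its latency is therefore at least $D(0)+\sum_jw_jb_j\mathbf 1[y>b_j]$, and so
$$L(f)\ge D(0)+\sum_jw_jb_j\Pr[\alpha>b_j].$$
Taking $b<\alpha(0)$ in the definition of $\rho_\varepsilon$ shows that $\rho_\varepsilon(1+\varepsilon)\ge1$. Consequently
$$\begin{aligned}C-m&\le\rho_\varepsilon\Big[(1+\varepsilon)(D(0)-m)+\sum_jw_jb_j\big(\Pr[\alpha>b_j]+\varepsilon\big)\Big]\\&\le\rho_\varepsilon\big[L(f)-m+\varepsilon(M-m)\big].\qquad∎\end{aligned}$$

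*Proof of Theorem 5.1.* Let $g$ attain $\mathrm{OPT}(1+\varepsilon)$ and have acyclic support. Among the unit flows $f\le g$, choose one minimizing $\sum_e\int_0^{f_e}\ell_e(x)\,dx$. Let $M$ be the largest latency of an $s$-$t$ path in the support of $f$.

A small amount of flow can be moved from that path to any $s$-$t$ path in the support of $g-f$ without exceeding $g$. By minimality, every such path has latency at least $M$ under $f$. Since $g-f$ is a flow of value $\varepsilon$, we get $\varepsilon M\le\sum_e\ell_e(f_e)(g_e-f_e)$. Therefore
$$L(f)+\varepsilon M\le\sum_e\ell_e(f_e)g_e\le L(g).$$
Lemma 5.2 with $m=0$ gives the upper bound.

For the lower bound, fix $b$, and let $z=\Pr[\alpha\le b]$ and $c=\mathbb E\min\{1,\alpha/b\}\le1$. If $z=0$, the required ratio is $1/(1+\varepsilon)$, which constant latencies attain. Otherwise, take two links with latencies $c(x/z)^d$ and $1$.

We claim that all taxes give $C\ge c$. If the first link carries at least $z$, both latencies are at least $c$. If not, a positive mass of agents with $\alpha\le b$ uses the second link. The equilibrium cost $D(y)$ of an agent with sensitivity $y$ is nonnegative, nondecreasing, and concave in $y$, and now $D(b)\ge1$. Hence $D(y)\ge\min\{1,y/b\}$, and again $C\ge c$.

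For any $h\ge0$, sending $z\,\mathrm e^{-h/d}$ on the first link shows that
$$\mathrm{OPT}(1+\varepsilon)\le c\,\mathrm e^{-h}+(1-z)+\varepsilon+h/d. \tag{8}$$
With $h=\sqrt d$ and $d\to\infty$, the right side tends to $1-z+\varepsilon$. Taking the supremum over $b$ completes the proof. ∎

*Proof of Theorem 5.3.* By definition, $\rho_\varepsilon$ is nonincreasing in $\varepsilon$, while $\varepsilon\rho_\varepsilon$ is nondecreasing and at most 1. Thus $\rho_\varepsilon$ is continuous for $\varepsilon>0$. It increases to $\rho_0>1$ as $\varepsilon\downarrow0$. It follows that $R_d$ exists, is unique, and tends to $\rho_0$.

If $\rho_0<\infty$, Theorem 5.1 gives $W_d\le\rho_0$, and the two-link instances above give $W_d\to\rho_0$. So assume that $R=R_d\to\infty$, and put $\varepsilon=(\ln R)/d$. Then $\varepsilon\le1/R\to0$, and $R\le d$ for large $d$.

**Lower bound.** Choose $b$ so that, in the notation of the preceding proof,
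$$(R-1)(1-z+\varepsilon)\le c\le R(1-z+\varepsilon).$$
Here $z>0$ once $R>2$. Apply (8) with no extra traffic and with $h=\ln R+\ln\ln R$. This gives
$$\mathrm{OPT}(1)\le\frac{1-z+\varepsilon}{\ln R}+(1-z)+(1+o(1))\varepsilon=(1+o(1))(1-z+\varepsilon).$$
Since all taxes give $C\ge c$, we have $W_d\ge(1-o(1))R$.

**Upper bound.** Put $\sigma=(d+1)/R>1$, $\varphi=\varphi_d(\sigma)$, and
$$\eta=1-\frac\varphi\sigma=1-\frac d{d+1}\,\mathrm e^{-\varepsilon}\ \ge\ (1-o(1))\,\varepsilon .$$
Given an instance, define the continuous nondecreasing functions
$$\tilde\ell_e(x)=\ell_e(x)+(\sigma-1)p_{\ell_e}(x)=\min\{\sigma\ell_e(x),\ \ell_e(x)+x\ell'_e(x)\}.$$
Let $f$ be a unit flow with acyclic support that minimizes $\sum_e\int_0^{f_e}\tilde\ell_e(x)\,dx$. Every edge of the support lies on a shortest $s$-$t$ path for the lengths $\tilde\ell_e(f_e)$. So all $s$-$t$ paths in the support have the same, minimum, length $N$. Their true latencies lie in $[m,N]$, where $m=N/\sigma$.

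Let $g$ attain $\mathrm{OPT}(1)$. Lemma 4.2(a) gives
$$N\le\sum_e\tilde\ell_e(f_e)g_e\le\mathrm{OPT}(1)+\varphi\sum_ep_{\ell_e}(f_e)f_e=\mathrm{OPT}(1)+\frac{\varphi}{\sigma-1}\big(N-L(f)\big).$$
Substituting $N-L(f)=(\sigma-1)m-(L(f)-m)$ and using $\varphi\ge\sigma-1$, we obtain
$$\mathrm{OPT}(1)\ge\eta N+L(f)-m .$$
In particular, $m\le\mathrm{OPT}(1)/(\sigma\eta)$. Lemma 5.2, with $\eta$ in place of $\varepsilon$, now gives taxes with
$$C\le\Big(\frac1{\sigma\eta}+\rho_\eta\Big)\mathrm{OPT}(1).$$
The first term is $O(R/\ln R)=o(R)$. The monotonicity properties above give $\rho_\eta\le\max\{1,\varepsilon/\eta\}\,\rho_\varepsilon\le(1+o(1))R$. Hence $W_d\le(1+o(1))R$. ∎
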